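# Solving Nonsmooth Resource Allocation Problems through Differentiable Algorithms: An Obstruction and a Trade-off between Dimension and Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how smooth a continuous-time algorithm for nonsmooth resource allocation can be. We consider all algorithms that take the demands as inputs, keep their $N$ states ultimately bounded, and converge to the optimal allocation from every initial state. Suppose that the optimal allocation has a kink as a function of the demands. Then no such algorithm is real analytic. No $C^1$ algorithm converges exponentially, uniformly in the demands, and the worst-case error of a $C^2$ algorithm is at least of order $t^{-2N}$. The local decay rate of a $C^\infty$ algorithm at distance $\varepsilon$ from the kink cannot remain above $\varepsilon^{a}$ for any $a<1/N$, and the exponent $1/N$ is attained. Two distributed $C^\infty$ algorithms are designed for strongly connected directed graphs. For quadratic costs with polyhedral terms, one of them has error $O(t^{-k})$ for any prescribed $k$. Consequently, $\Theta(k)$ states are necessary and sufficient for this rate.

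## 1. Introduction

This paper is concerned with the regularity of algorithms for nonsmooth resource allocation. In economic dispatch and in the constrained fused LASSO, each agent has a smooth cost together with several nonsmooth terms, and the allocations must add up to the total demand. Subgradient algorithms for these problems have discontinuous right-hand sides. To avoid the resulting vibrations, Wei et al. [1] proposed "smooth" multi-proximal algorithms. Their vector fields are Lipschitz continuous but in general not differentiable, and the title of the journal version says so.

It is natural to ask whether an algorithm can be smooth in the usual sense, and at what price. The optimal allocation typically has a kink where a constraint or an $l_1$ term becomes active. This alone does not settle the question, since an algorithm may use any number of auxiliary variables, and the equilibria of a smooth system need not depend smoothly on its inputs.

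### Literature review

Projection and proximal operators are the usual tools for nonsmooth terms. An initialization-free projected algorithm for resource allocation was given in [2]. The proximal augmented Lagrangian was introduced in [3], and multi-proximal splitting was extended to coupled inequality constraints in [4]. Semi-global exponential stability was proved in [5] for multi-block problems with polyhedral terms. All these vector fields are nondifferentiable in general.

Several smooth designs are known. In [6,7], projections are replaced by multiplicative or mirror-type updates. The closest quantitative result known to us is [8]. It shows that the Kurdyka–Łojasiewicz exponent of the Hadamard parametrization of the LASSO can rise from $1/2$ to $3/4$ when strict complementarity fails. This is a slowdown of one particular smooth method.

In analog computation, a polynomial differential equation can compute the absolute value when its initial state is prescribed and its states may grow [9]. Metastability theory [10] limits the speed of binary decisions, whereas the function to be computed here is continuous. To our knowledge, limitations that hold for all differentiable algorithms, and their dependence on the number of states, have not been studied.

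### Contribution

**(i)** It is proved that no real analytic algorithm solves a resource allocation problem with a kink (Theorem 1).

**(ii)** Speed limits are established for differentiable algorithms with $N$ states (Theorems 2 and 3). They hold even for centralized algorithms that know all cost functions.

**(iii)** A distributed $C^\infty$ algorithm using local costs is given (Theorem 4). A second one achieves any prescribed polynomial rate when the costs are known at the design stage (Theorem 5). Its building block shows that the exponent in Theorem 3 is exact, and that the exponent $2N$ in Theorem 2 is exact up to a factor of two.

### Organization

Section 2 collects preliminaries, and Section 3 formulates the problem. Section 4 proves the limitations. Section 5 presents the two algorithms. Section 6 examines sharpness on an example, and Section 7 concludes.

## 2. Mathematical Preliminaries

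This section fixes the notation and states the known results that will be used. We write $r_+=\max\{r,0\}$. The Euclidean norm is $\|\cdot\|$, and $B_R$ is the open ball of radius $R$ about the origin. The vectors $\mathbf e_l$ and $\mathbf 1$ are the $l$-th unit vector and the vector of ones. The class $C^{1,\beta}$, $0<\beta\le1$, consists of maps with locally $\beta$-Hölder derivative. Positive constants $c,C$ may change from line to line.

### 2.1 Graph Theory

Let $\mathcal G$ be a strongly connected directed graph on $n\ge2$ nodes, with weights $a_{ij}\ge0$ and Laplacian $L$. There is a positive vector $h$ with $h^TL=0$ and $\mathbf 1^Th=1$. With $H=\operatorname{diag}(h)$, the matrix $(HL+L^TH)/2$ is the Laplacian of a connected undirected graph. Its second smallest eigenvalue is denoted by $\lambda_2>0$. Each matrix $-(L+\mathbf e_l\mathbf e_l^T)$ is Hurwitz, by irreducible diagonal dominance. Kronecker products with identity matrices are omitted.

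### 2.2 Subanalytic Sets

Bounded subanalytic sets include the bounded sets defined by finitely many equations and inequalities between functions that are analytic near their closure. They are closed under finite unions, differences and projections. A function is subanalytic if its graph is.

**Lemma 1** ([13,14,15]).

1. *If $f,g$ are continuous subanalytic functions on a compact set and $g=0$ wherever $f=0$, then $|g|^l\le C|f|$ for some integer $l\ge1$.*
2. *A bounded subanalytic set has finitely many connected components, and each is subanalytic. If it lies in $\mathbb R^N\times(0,\delta)$ and has finite fibres over $(0,\delta)$, then, after $\delta$ is reduced, it is a disjoint union of finitely many graphs of continuous subanalytic functions on $(0,\delta)$.*
3. *If $\zeta:(0,\delta)\to\mathbb R^N$ is bounded and subanalytic, then $\zeta(\tau^p)=\gamma(\tau)$ for small $\tau>0$, for some integer $p\ge1$ and some $\gamma$ analytic at $0$.*

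### 2.3 Piecewise Affine Functions

**Lemma 2** ([16]). *A continuous real function with finitely many affine pieces on a convex polyhedron is a finite maximum of finite minima of affine functions.*

## 3. Problem Description

As in [1], consider the problem

$$
\min_{x\in\mathbb R^{nq}}F(x)=\sum_{i=1}^n\sum_{j=0}^m f_i^j(x_i)\qquad\text{s.t.}\quad\sum_{i=1}^nx_i=\sum_{i=1}^nd_i. \tag{1}
$$

The demand $d=(d_1,\dots,d_n)$ ranges over a compact convex set $\mathcal D$ on which (1) is feasible.

**Assumption 1.** Each $f_i^0$ is twice continuously differentiable and $c_0$-strongly convex. Each $f_i^j$, $j\ge1$, is closed, proper and convex.

**Assumption 2.** The graph $\mathcal G$ is strongly connected.

Problem (1) then has a unique solution $x^*(d)$. An *algorithm with $N\ge1$ states* is a system

$$
\dot\phi=\Phi(\phi,d),\qquad x=\Pi(\phi,d),\qquad\phi\in\mathbb R^N, \tag{2}
$$

where $\Phi,\Pi$ are locally Lipschitz on a neighbourhood of $\mathbb R^N\times\mathcal D$. It is $C^1$, $C^\infty$, analytic, and so on, if both maps are so in $(\phi,d)$. The first algorithm of [1], restricted to its invariant subspace $\sum_ih_iw_i=0$, has this form.

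**Definition 1.** Algorithm (2) **solves** problem (1) if there is $R>0$ with the following property. For all $d\in\mathcal D$ and $\phi(0)\in\mathbb R^N$, the solution exists for $t\ge0$, satisfies $\limsup_{t\to\infty}\|\phi(t)\|<R$, and has $x(t)\to x^*(d)$.

Speed is measured by the *worst-case error* and, for $C^1$ algorithms, the *local decay rate*:

$$
E(t)=\sup\{\|x(t)-x^*(d)\|:\ d\in\mathcal D,\ \|\phi(0)\|\le R\},
$$

$$
\lambda(d)=-\max\{\operatorname{Re}z:\ z\text{ is an eigenvalue of }D_\phi\Phi(\phi,d),\ \Phi(\phi,d)=0\}.
$$

The first concerns the output. The second concerns the slowest internal mode.

**Definition 2.** Problem (1) has a **kink** at $d^0$ if $\mathcal D$ contains a segment $d^0+sd^1$, $|s|\le1$, such that some coordinate $X(s)$ of $x^*(d^0+sd^1)$ has finite one-sided derivatives $X'_+\ne X'_-$ at $s=0$.

**Remark 1.** The demand must be treated as an input, since for one fixed demand $\dot x=x^*-x$ is an analytic algorithm. The other requirements also matter. The system $\dot\phi=\phi(s-\phi)$ converges to $s_+$ from positive initial states, but not from all. The system $\dot\phi=s$ with output $s/(1+e^{-\phi})$ computes $s_+$ from every initial state, but its state is unbounded. ♦

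The next lemma adapts the classical index argument for dissipative systems [11].

**Lemma 3.** *Suppose that (2) solves (1), and let $d\in\mathcal D$. Every equilibrium lies in $B_R$ and has output $x^*(d)$. The Brouwer degree of $-\Phi(\cdot,d)$ on $B_R$ is $1$. In particular, an equilibrium exists.*

**Proof.** By Definition 1, equilibria have output $x^*(d)$, and equilibria and periodic orbits lie in $B_R$.

Let $\varphi_t$ be the flow. Every orbit from $\bar B_R$ is in $B_R$ at some time $t\ge1$. By compactness, this time can be chosen below a common $T_1$. Hence these orbits stay in the compact set $K=\varphi_{[0,T_1]}(\bar B_R)$.

Choose $R'$ with $K\subset B_{R'}$. By compactness again, every orbit from $\bar B_{R'}$ enters $B_R$ before a common time $T_2>0$. Thus $\varphi_{T_2}(\bar B_{R'})\subset B_{R'}$, and $\mathrm{id}-\varphi_{T_2}$ has degree $1$ on $B_{R'}$. The maps $(\mathrm{id}-\varphi_t)/t$, $0<t\le T_2$, have no zero on $\partial B_{R'}$ and tend uniformly to $-\Phi(\cdot,d)$ as $t\to0$. Homotopy invariance and excision complete the proof. ∎

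## 4. Limitations of Differentiable Algorithms

In this section, problem (1) has a kink at $d^0$. We write $\Phi(\phi,s)$ and $\lambda(s)$ for the values at $d^0+sd^1$, and $\Pi(\phi,s)$ for the output coordinate corresponding to $X$.

### 4.1 Nonexistence of Analytic Algorithms

**Lemma 4.** *If $p$ is odd and $u$ is analytic at $0$, then $X(\tau^p)=u(\tau)+o(|\tau|^p)$ cannot hold as $\tau\to0$.*

**Proof.** Otherwise the meromorphic function $(u(\tau)-X(0))/\tau^p$ would have the distinct finite limits $X'_+$ and $X'_-$ from the two sides of $0$. ∎

The next proof produces such a function $u$ by a parity count. The count is related to the classical fact that a real analytic curve has an even number of half-branches at each point [12].

**Theorem 1.** *If problem (1) has a kink, then no real analytic algorithm solves it, whatever the number of states.*

**Proof.** Suppose that an analytic algorithm solves (1), and put $K=\bar B_R\times[-1,1]$.

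**i)** We first perturb the equilibrium equation so that it has finitely many solutions. By Lemma 3, the graph of $X$ is the image of $\{\Phi=0\}\cap K$ under $(\phi,s)\mapsto(s,\Pi(\phi,s))$. This graph is compact and subanalytic, so $X$ is continuous and subanalytic. Lemma 1(1) gives $|\Pi-X|^l\le C\|\Phi\|$ on $K$. For $a\in\mathbb R^N$, let $\Psi(\phi,s)=\Phi(\phi,s)-s^{2l}a$. Then

$$
|\Pi(\phi,s)-X(s)|\le Cs^2\quad\text{at all zeros of }\Psi\text{ in }K. \tag{3}
$$

By the theorems of Sard and Fubini, we can fix $a$ so that $\Psi(\cdot,s)$ has a degenerate zero in $\bar B_R$ only for a null set of $s\in(0,1)$. This set is subanalytic, hence finite.

For small $s>0$, the map $-\Psi(\cdot,s)$ has degree $1$ on $B_R$, so its number of zeros there is odd. By Lemma 1(2), these zeros form an odd number $n_0$ of disjoint continuous subanalytic branches over an interval $(0,\delta)$.

**ii)** Let $\mathcal S_p$ be the set of analytic germs $\gamma$ at $0$ such that

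$$
\gamma(0)\in B_R,\qquad\Psi(\gamma(\tau),\tau^p)\equiv0.
$$

For $\gamma\in\mathcal S_p$, the function $s\mapsto\gamma(s^{1/p})$ coincides with one of the branches for small $s>0$. Different germs give different branches. Therefore $|\mathcal S_p|\le n_0$.

Let $p_0$ be a common multiple of the integers that Lemma 1(3) assigns to the branches. The limit of each branch is a zero of $\Phi(\cdot,0)$, so it lies in $B_R$. By the identity theorem, each branch then gives an element of $\mathcal S_{p_0}$. Thus $|\mathcal S_{p_0}|=n_0$.

**iii)** The substitution $\gamma(\tau)\mapsto\gamma(-\tau)$ is an involution of $\mathcal S_{2p}$. Its fixed points are exactly the germs $\tilde\gamma(\tau^2)$ with $\tilde\gamma\in\mathcal S_p$. Hence

$$
|\mathcal S_{2p}|\equiv|\mathcal S_p|\pmod2.
$$

It follows that $|\mathcal S_p|$ is odd when $p$ is the odd part of $p_0$. Take $\gamma\in\mathcal S_p$. By (3),

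$$
X(\tau^p)=\Pi(\gamma(\tau),\tau^p)+O(\tau^{2p})
$$

for both signs of $\tau$. This contradicts Lemma 4. ∎

### 4.2 Lower Bounds on the Worst-Case Error

For a $C^1$ algorithm, fix an equilibrium $\phi^0$ at $s=0$ and let $A=D_\phi\Phi(\phi^0,0)$. Let $\nu\le N$ be the size of the largest Jordan block of $A$ on the imaginary axis, with $\nu=1$ if there is none.

**Theorem 2.** *Suppose that a $C^1$ algorithm solves a problem with a kink.*

1. *For every $\mu>0$ there is $c>0$ such that $E(t)\ge ce^{-\mu t}$ for $t\ge1$.*
2. *If $\Phi\in C^{1,\beta}$, then $E(t)\ge ct^{-\nu(1+1/\beta)}$ for $t\ge1$. In particular, every $C^2$ algorithm has $E(t)\ge ct^{-2N}$.*

**Proof.** We use the Lyapunov–Perron method to construct trajectories for $s=\pm\varepsilon$ that end almost symmetrically about $\phi^0$.

**i)** Choose $\varrho_0>0$ so that the closed ball of radius $\varrho_0$ about $\phi^0$ lies in $B_R$, and move $\phi^0$ to the origin. Write $\Phi(\phi,s)=A\phi+bs+r(\phi,s)$, where

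$$
\|r(\phi,s)\|\le\omega(\varrho)(\|\phi\|+|s|)\quad\text{if }\|\phi\|+|s|\le\varrho\le\varrho_0.
$$

Here $\omega(\varrho)\to0$ as $\varrho\to0$, and $\omega(\varrho)=C\varrho^\beta$ in case 2.

Let $P$ be the spectral projection of $A$ for the open left half-plane. For some $\sigma>0$ and all $t\ge0$,

$$
\|e^{At}P\|\le Ce^{-2\sigma t},\qquad\|e^{-At}(I-P)\|\le C(1+t)^{\nu-1}.
$$

For $T\ge1$ and $\mu\in[0,\sigma]$, give $C([0,T],\mathbb R^N)$ the norm $\|g\|_\mu=\max_te^{-\mu(T-t)}\|g(t)\|$, and define

$$
(\mathcal Kg)(t)=\int_0^te^{A(t-\tau)}Pg(\tau)\,d\tau-\int_t^Te^{A(t-\tau)}(I-P)g(\tau)\,d\tau.
$$

Then $\phi=\mathcal Kg$ solves $\dot\phi=A\phi+g$, and

$$
\|\mathcal Kg\|_\mu\le\Gamma\|g\|_\mu,\qquad\|(\mathcal Kg)(T)\|\le C_0\|g\|_\mu. \tag{4}
$$

For $\mu>0$, the constant $\Gamma\ge1$ is independent of $T$. For $\mu=0$, we may take $\Gamma=CT^\nu\ge1$. The constant $C_0$ is independent of $T$ in both cases, because the second integral vanishes at $t=T$.

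**ii)** Let $b_0=\|b\|+2$ and $\delta,\varepsilon\in(0,1)$. Suppose that

$$
\varrho:=b_0\Gamma\varepsilon e^{\mu T}\le\varrho_0,\qquad b_0\Gamma\omega(\varrho)\le\delta. \tag{5}
$$

On the ball $\|\phi\|_\mu\le(b_0-1)\Gamma\varepsilon$, we have $\|\phi(t)\|+\varepsilon\le b_0\Gamma\varepsilon e^{\mu(T-t)}\le\varrho$. Hence $\|r(\phi,\pm\varepsilon)\|_\mu\le\delta\varepsilon$.

By (4), the continuous compact maps $\phi\mapsto\mathcal K(\pm b\varepsilon+r(\phi,\pm\varepsilon))$ send this ball into itself. Schauder's theorem gives fixed points $\phi_\pm$. They are trajectories for $s=\pm\varepsilon$ whose initial states are admitted in the definition of $E$. The terms $\pm\mathcal K(b\varepsilon)$ cancel in their sum, so

$$
\|\phi_\pm(T)\|\le C_0b_0\varepsilon,\qquad\|\phi_+(T)+\phi_-(T)\|\le2C_0\delta\varepsilon.
$$

**iii)** Since $\Pi(0,0)=X(0)$, it follows that, uniformly in $T$,

$$
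|\Pi(\phi_+(T),\varepsilon)+\Pi(\phi_-(T),-\varepsilon)-2X(0)|\le2C_0\|D_\phi\Pi(0,0)\|\delta\varepsilon+o(\varepsilon).
$$

On the other hand, with $\Delta=|X'_+-X'_-|>0$,

$$
|X(\varepsilon)+X(-\varepsilon)-2X(0)|=\Delta\varepsilon+o(\varepsilon).
$$

Fix $\delta$ with $2C_0\|D_\phi\Pi(0,0)\|\delta\le\Delta/4$. Then there is $\varepsilon_0>0$, independent of $T$, such that $E(T)\ge\Delta\varepsilon/4$ whenever $\varepsilon\le\varepsilon_0$ and (5) holds.

For statement 1, it suffices to treat $0<\mu\le\sigma$, and we take $\varepsilon=ce^{-\mu T}$. For statement 2, take $\mu=0$ and $\varepsilon=c\Gamma^{-1-1/\beta}$. In both cases (5) holds for all $T\ge1$ if $c$ is small. ∎

**Remark 2.** Suppose that $\phi^0$ has a Lyapunov function that lies locally between two positive definite quadratic forms, as the one used in [1] does. Then $e^{At}$ is bounded for $t\ge0$, so $\nu=1$. A $C^2$ algorithm with such a Lyapunov function therefore has $E(t)\ge ct^{-2}$, however many states it uses. ♦

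### 4.3 Upper Bound on the Local Decay Rate

**Theorem 3.** *Suppose that a $C^\infty$ algorithm with $N$ states solves a problem with a kink. Then, for every $\kappa\in(0,1)$,*

$$
\liminf_{s\to0}\ \lambda(s)\,|s|^{-\kappa/N}\le0.
$$

**Proof.** Suppose instead that $\lambda(s)\ge c|s|^{\kappa/N}$ for all small $s\ne0$.

**i)** At each equilibrium, $\det(-D_\phi\Phi)\ge c|s|^\kappa>0$. Since the degree is $1$, there is exactly one equilibrium $\phi^*(s)$. The implicit function theorem and Cramer's rule give $\|d\phi^*/ds\|\le C|s|^{-\kappa}$. As $\kappa<1$, the limit $\phi^*(0+)$ exists. After moving it to the origin, we have $\|\phi^*(s)\|\le Cs^{1-\kappa}$ for $s>0$.

Let $\Psi$ and $\hat\Pi$ be the Taylor polynomials of $\Phi$ and $\Pi$ at $(0,0)$ of a degree $l$ with $l(1-\kappa)\ge4$. Where $\|\phi\|=O(|s|^{1-\kappa})$, the differences $\Phi-\Psi$, $D_\phi\Phi-D_\phi\Psi$ and $\Pi-\hat\Pi$ are $O(s^4)$.

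**ii)** Consider points $a=a(s)$, with $s\to0$ from either side, such that

$$
\|a\|=O(|s|^{1-\kappa}),\qquad G(a,s)=O(s^4),\qquad|\det D_\phi G(a,s)|\ge c|s|^\kappa. \tag{6}
$$

By step i), these conditions hold for $G=\Phi$ if and only if they hold for $G=\Psi$.

On the closed ball of radius $s^2$ about $a$, the map $\phi\mapsto\phi-D_\phi G(a,s)^{-1}G(\phi,s)$ has Lipschitz constant $O(|s|^{2-\kappa})$. It moves $a$ by $O(|s|^{4-\kappa})$. By the contraction principle, $G(\cdot,s)$ has exactly one zero in this ball for small $s$. This zero is within $|s|^3$ of $a$, so it also satisfies (6).

**iii)** Apply step ii) with $a=\phi^*(s)$, $s>0$, and $G=\Psi$, and call the zero $\zeta(s)$. By uniqueness and the implicit function theorem, $\zeta$ is continuous. For small $\delta$, its graph is open and closed in the semialgebraic set

$$
\{(\phi,s):\ \Psi=0,\ \det D_\phi\Psi\ne0,\ \|\phi\|<1,\ 0<s<\delta\}.
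$$

By Lemma 1(2) and (3), $\zeta(\tau^p)=\gamma(\tau)$ for small $\tau>0$, with $\gamma$ analytic at $0$. Choose $p$ minimal.

The identity $\Psi(\gamma(\tau),\tau^p)=0$ extends to $\tau<0$. So do the other two conditions in (6) for $a=\gamma(\tau)$, $s=\tau^p$, $G=\Psi$, since they concern only orders of vanishing of analytic functions. Step ii) with $G=\Phi$ and the uniqueness of the equilibrium now give

$$
\|\gamma(\tau)-\phi^*(\tau^p)\|\le|\tau|^{3p}\quad\text{for small }\tau\ne0\text{ of either sign}. \tag{7}
$$

**iv)** Suppose that $p$ is even. By (7), both $\gamma(\tau)$ and $\gamma(-\tau)$ are zeros of $\Psi(\cdot,s)$ within $s^2$ of $\phi^*(s)$, where $s=\tau^p$. They coincide by step ii). Then $\gamma$ is even, contrary to the minimality of $p$.

Hence $p$ is odd. Lemma 3 and (7) give

$$
X(\tau^p)=\Pi(\phi^*(\tau^p),\tau^p)=\hat\Pi(\gamma(\tau),\tau^p)+O(|\tau|^{3p}),
$$

which contradicts Lemma 4. ∎

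## 5. Distributed Infinitely Differentiable Algorithms

Two $C^\infty$ algorithms are designed in this section. By Theorem 1, they must contain a nonanalytic function. Let $\psi(r)=re^{-1/r}$ for $r>0$ and $\psi(r)=0$ for $r\le0$, and define

$$
\chi(r)=\frac{\psi(r+\frac12)}{\psi(r+\frac12)+\psi(\frac12-r)},\qquad\Omega(r)=\psi(r-1)-\psi(-r-1).
$$

All three functions are $C^\infty$ and nondecreasing. Moreover, $\chi=0$ on $(-\infty,-\frac12]$ and $\chi=1$ on $[\frac12,\infty)$. The curve $(\Omega(r),\chi(r))$ traces the graph of the subdifferential of $(\cdot)_+$.

### 5.1 Algorithm Design with Local Cost Functions

**Assumption 3.** Each $f_i^0$ is $C^\infty$, and $f_i^j=(g_i^j)_+$ for $j\ge1$, where $g_i^j$ is convex and $C^\infty$.

Since $|r|=(2r)_+-r$, this covers $l_1$ and fused penalties. We keep the network equations of [1] and replace the proximal operators by a smooth multiplier update in the spirit of [6]:

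$$
\begin{aligned}
\dot x_i&=-\nabla f_i^0(x_i)-\sum_{j=1}^m\chi(z_i^j)\nabla g_i^j(x_i)+v_i,&\dot z_i^j&=g_i^j(x_i)-\Omega(z_i^j),\\
\dot v&=-H^{-1}(x-d)-\alpha Lv-w,&\dot w&=\alpha Lv.
\end{aligned} \tag{8}
$$

The state space is the invariant linear subspace $\sum_ih_iw_i=0$.

**Theorem 4.** *Let Assumptions 1–3 hold. Choose $\eta>0$ and $\alpha$ with $(\eta+1)c_0\min_ih_i\ge1$ and $\alpha\eta\lambda_2\ge(\eta+1)^2$. Then the $C^\infty$ algorithm (8) solves problem (1).*

**Proof.** The optimality conditions and the parametrization $(\Omega,\chi)$ provide an equilibrium $(x^*,z^*,v^*,w^*)$ with equal $v_i^*$ and $w^*=-H^{-1}(x^*-d)$. Denote deviations from it by bars, and let

$$
V_1=\tfrac12\|\bar x\|^2+\sum_{i,j}\int_{z_i^{j*}}^{z_i^j}\big(\chi(r)-\chi(z_i^{j*})\big)\,dr.
$$

The integrals are nonnegative. With indices omitted, convexity of $g$ and monotonicity of $\chi,\Omega$ give

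$$
\bar x^T\big(\chi(z)\nabla g(x)-\chi(z^*)\nabla g(x^*)\big)\ge\big(\chi(z)-\chi(z^*)\big)\big(g(x)-g(x^*)\big)\ge\big(\chi(z)-\chi(z^*)\big)\dot z.
$$

Hence $\dot V_1\le-c_0\|\bar x\|^2+\bar x^T\bar v$.

Following [1], let $V_2=\frac\eta2\bar v^TH\bar v+\frac12(\bar v+\bar w)^TH(\bar v+\bar w)$. Let $v^\perp$ be the component of $\bar v$ orthogonal to the consensus subspace. Since $\sum_ih_i\bar w_i=0$,

$$
\dot V_2\le-(\eta+1)\bar v^T\bar x-\bar w^T\bar x-\bar w^TH\bar w-(\eta+1)(v^\perp)^TH\bar w-\alpha\eta\lambda_2\|v^\perp\|^2.
$$

The second term is at most $\frac12\bar w^TH\bar w+\|\bar x\|^2/(2\min_ih_i)$. The fourth is at most $\frac14\bar w^TH\bar w+(\eta+1)^2\|v^\perp\|^2$. Therefore

$$
(\eta+1)\dot V_1+\dot V_2\le-\tfrac12(\eta+1)c_0\|\bar x\|^2-\tfrac14\bar w^TH\bar w.
$$

Thus $x,v,w$ are bounded. So is $z$, because $\Omega(r)\to\pm\infty$ as $r\to\pm\infty$. LaSalle's principle gives $x\to x^*$ and $w\to w^*$.

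It remains to find a common ultimate bound. Since $F(x^*(d))\le F(d)$, both $x^*$ and $w^*$ are bounded on $\mathcal D$. The equation for $z$ then gives a common ultimate bound on $z$. On the limit set $\dot x=0$, so the equation for $x$ and $0\le\chi\le1$ give one on $v$. ∎

### 5.2 Algorithm Design with a Prescribed Rate

By Remark 2, a rate faster than $t^{-2}$ requires a nontrivial Jordan block. Let $k\ge1$, and let $J$ be the $k\times k$ shift matrix, so that $J\theta=(0,\theta_1,\dots,\theta_{k-1})^T$. For a continuous scalar input $u$, define the **dynamic rectifier of order $k$** by

$$
\dot\theta=J\theta+u\mathbf e_1-\rho(\theta)\theta,\qquad\rho(\theta)=\psi(\|\theta\|^2-1),\qquad y=\chi(\mathbf 1^T\theta)\,u. \tag{9}
$$

Inside the unit ball it is a chain of integrators, and outside it is damped radially. As in [9], the output is the input multiplied by a factor that detects its sign.

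The state equation is invariant under $(\theta,u)\mapsto(-\theta,-u)$. If $|u|\le U$, then

$$
\tfrac12\tfrac d{dt}\|\theta\|^2\le(1-\rho(\theta))\|\theta\|^2+U\|\theta\|\le-1 \tag{10}
$$

outside a ball depending only on $U$. Hence $\theta$ is bounded, with an ultimate bound depending only on $U$.

**Lemma 5.** *For every $M\ge1$ there is $K=K(k,M)$ with the following property. If $0<\varepsilon\le M$, and if $\|\theta(t)\|\le M$ and $\varepsilon\le u(t)\le3\varepsilon$ for all $t\ge0$, then $\mathbf 1^T\theta(t)\ge\frac12$ for all $t\ge K\varepsilon^{-1/k}$.*

**Proof.** Constants in this proof depend only on $k$ and $M$. The function $W(t)=\exp\int_0^t\rho(\theta(\tau))\,d\tau$ is nondecreasing. Variation of constants gives $W\theta=Q+S$, where

$$
Q(t)=e^{Jt}\theta(0),\qquad S_j(t)=\int_0^t\frac{(t-\tau)^{j-1}}{(j-1)!}W(\tau)u(\tau)\,d\tau.
$$

Here $Q$ is a polynomial of degree less than $k$, and each $S_j$ is nonnegative and nondecreasing.

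Put $T=2k(2M/\varepsilon)^{1/k}\ge1$. The $k$-th derivative of $W\theta_k$ is $Wu$. Therefore its $k$-th finite difference on $[t,t+T]$, with step $T/k$, is at least $\varepsilon W(t)(T/k)^k=2^{k+1}MW(t)$. This difference is also at most $2^kMW(t+T)$. Hence

$$
W(t+T)\ge2W(t)\qquad(t\ge0). \tag{11}
$$

On $[0,T]$ we have $S_j\le3\varepsilon T^kW(T)\le CW(T)$, and so $\|Q\|\le CW(T)$. Equivalence of norms on polynomials of degree less than $k$ gives

$$
\|Q(t)\|\le C(t/T)^{k-1}W(T)\qquad(t\ge T).
$$

By (11), $W(t)\ge2^{t/T-2}W(T)$ for $t\ge T$. With $\delta=1/(2+2\sqrt k)$, there is therefore a constant $K_0$ such that $\|Q(t)\|\le\delta W(t)$ for $t\ge K_0T$.

Now let $t\ge(K_0+1)T$. By (11), $W$ is not constant on $[t-T,t]$, so this interval contains a last time $t'$ with $\|\theta(t')\|\ge1$. Then $W(t)=W(t')$, and

$$
\mathbf 1^TS(t)\ge\mathbf 1^TS(t')\ge\|S(t')\|\ge(1-\delta)W(t')=(1-\delta)W(t).
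$$

It follows that $\mathbf 1^T\theta(t)\ge1-\delta-\sqrt k\,\delta=\frac12$. ∎

**Lemma 6.** *For every $M\ge1$ there is $C=C(k,M)$ with the following property. If $\|\theta(0)\|\le M$, $|s|\le M$ and $|u(t)-s|\le M(1+t)^{-k}$ for all $t\ge0$, then $|y(t)-s_+|\le C(1+t)^{-k}$ for all $t\ge0$.*

**Proof.** By (10), $\|\theta\|\le M'$ for some $M'\ge M$ depending only on $M$. Let $K=K(k,M')$. Since $|y|\le|u|$, it suffices to consider $t\ge1$. On $[t/2,\infty)$ we have $|u-s|\le\Delta:=M(t/2)^{-k}$.

If $|s|\le2\max\{\Delta,(2K/t)^k\}$, then $|y(t)-s_+|\le2|s|+\Delta\le Ct^{-k}$.

Otherwise, apply Lemma 5 from time $t/2$ with $\varepsilon=|s|/2$, using the symmetry if $s<0$. It shows that $\chi(\mathbf 1^T\theta(t))$ equals $1$ if $s>0$ and $0$ if $s<0$. Hence $|y(t)-s_+|\le\Delta$. ∎

**Lemma 7.** *For a small constant input $u=s\ne0$, the local decay rate of (9) is at least $c|s|^{1/k}$.*

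**Proof.** By symmetry, let $s>0$. At an equilibrium, $\rho>0$ and $\theta_j=s\rho^{-j}$. Since $\|\theta\|>1$, we have $\rho\to0$ as $s\to0$. Consequently $r:=\|\theta\|^2-1\to0$, $\theta\to\mathbf e_k$, and $\rho\sim s^{1/k}$.

The Jacobian is $J-\rho I-2\psi'(r)\theta\theta^T$, and $\theta^TJ^l\theta=\rho^l\sum_{j>l}\theta_j^2$. By the rank-one determinant formula, its eigenvalues are $\rho(\zeta-1)$, where

$$
\frac{\psi(r)}{2\psi'(r)}\,\zeta^k+\sum_{l=0}^{k-1}\Big(\sum_{j>l}\theta_j^2\Big)\zeta^{k-1-l}=0.
$$

The leading coefficient is $r^2/(2+2r)\to0^+$, and all others tend to $1$. Thus $k-1$ roots tend to the $k$-th roots of unity other than $1$. The sum of the roots tends to $-\infty$, and so does the real part of the remaining root. All eigenvalues therefore have real part at most $-c\rho$. ∎

By Lemma 6, rectifiers can be placed in cascade without loss of rate. We apply this to the following class, which includes the fused LASSO with box constraints.

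**Assumption 4.** Each $f_i^0$ is quadratic, and each $f_i^j$, $j\ge1$, is polyhedral.

The optimality conditions now describe the graph of $x^*$ as a projection of a finite union of polyhedra. Hence $x^*$ is continuous and piecewise affine on the polyhedron of feasible demands. As in explicit model predictive control [17], this map is computed from the costs at the design stage.

By Lemma 2 and the identities $\max\{a,b\}=b+(a-b)_+$ and $\min\{a,b\}=a-(a-b)_+$, there are affine maps $U_{il}$ and $X_i$ such that

$$
y_{il}^*=\big(U_{il}(d,y_{i1}^*,\dots,y_{i,l-1}^*)\big)_+\quad(1\le l\le\ell_i),\qquad x_i^*(d)=X_i(d,y_{i1}^*,\dots,y_{i\ell_i}^*).
$$

Put $\ell=\sum_i\ell_i$. Agent $i$ measures only $d_i$ and keeps an estimate $\xi_i=(\xi_i^1,\dots,\xi_i^n)$ of $d$. With $\delta_{ip}$ the Kronecker symbol, the algorithm is

$$
\begin{aligned}
\dot\xi_i^p&=-\sum_ja_{ij}(\xi_i^p-\xi_j^p)-\delta_{ip}(\xi_i^p-d_i),\\
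\dot\theta_{il}&=J\theta_{il}+u_{il}\mathbf e_1-\rho(\theta_{il})\theta_{il},\\
u_{il}&=U_{il}(\xi_i,y_{i1},\dots,y_{i,l-1}),\qquad y_{il}=\chi(\mathbf 1^T\theta_{il})\,u_{il},\\
x_i&=X_i(\xi_i,y_{i1},\dots,y_{i\ell_i}).
\end{aligned} \tag{12}
$$

It uses neither the eigenvector $h$ nor a coupling gain.

**Theorem 5.** *Let Assumptions 1, 2 and 4 hold. For every integer $k\ge1$, the $C^\infty$ algorithm (12) solves problem (1) with $E(t)=O(t^{-k})$. If $x^*$ is not affine on $\mathcal D$, then the least number $N(k)$ of states of a $C^\infty$ algorithm with this property satisfies*

$$
k/2\le N(k)\le\ell k+n^2q.
$$

**Proof.** The errors $\xi_i^p-d_p$, $i=1,\dots,n$, obey a linear system with the Hurwitz matrix $-(L+\mathbf e_p\mathbf e_p^T)$. Thus $\xi_i\to d$ exponentially.

By induction on $l$, Lemma 6 gives $|y_{il}(t)-y_{il}^*|\le C(1+t)^{-k}$, uniformly for $d\in\mathcal D$ and initial states in a bounded set. The same estimate follows for $x-x^*(d)$. The limits of the inputs $u_{il}$ are bounded on $\mathcal D$, so (10) gives a common ultimate bound on the states.

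Algorithm (12) has $\ell k+n^2q$ states. If $x^*$ is not affine on the convex set $\mathcal D$, then its restriction to some segment has an interior breakpoint. This is a kink, so Theorem 2 gives $2N(k)\ge k$. ∎

## 6. An Example

In this section, the bounds are compared on a LASSO problem with two agents:

$$
\min\ \tfrac12x_1^2+|x_1|+\tfrac12x_2^2\qquad\text{s.t.}\quad x_1+x_2=d_1+d_2,\qquad\mathcal D=[0,1]^2.
$$

With $s=d_1+d_2-1$, the solution is $x_1^*=s_+/2$, $x_2^*=1+s-s_+/2$. There is a kink at $s=0$, so no analytic algorithm solves this problem. Each system below computes $s_+$ as an output $y$, and gives a centralized algorithm through $x=(y/2,\,1+s-y/2)$.

**Lipschitz case.** The system $\dot\phi=s_+-\phi$, $y=\phi$, has $E(t)=O(e^{-t})$. By Theorem 2, no $C^1$ algorithm matches it.

**$C^{1,\beta}$ case.** Let $\dot\phi=s-\phi|\phi|^\beta$ and $y=\phi_+^{1+\beta}$. The distance $e$ to the equilibrium satisfies $\dot e\le-2^{-\beta}e^{1+\beta}$, so $e(t)\le Ct^{-1/\beta}$. Since $\phi$ is monotone and $|\dot\phi|$ is nonincreasing,

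$$
|y(t)-s_+|\le|\dot\phi(t)|\le2e(t/2)/t\le Ct^{-1-1/\beta}.
$$

Thus Theorem 2(2) is exact for $\nu=1$ and every $\beta$.

**$C^\infty$ case.** Take (9) with $k=N$ and $u=s$. Lemma 7 gives $\lambda(s)\ge c|s|^{1/N}$ for small $s\ne0$, so Theorem 3 fails for $\kappa=1$. Its exponent is therefore exact for every $N$. Lemma 6 gives $E(t)=O(t^{-N})$, against the lower bound $ct^{-2N}$.

## 7. Conclusion

In this paper, the price of smoothness was studied for algorithms that solve nonsmooth resource allocation problems from every initial state with ultimately bounded states. At a kink, analytic algorithms do not exist, and $C^1$ algorithms lose uniform exponential convergence. For quadratic costs with polyhedral terms, $C^\infty$ algorithms achieve every polynomial rate, with a number of states proportional to the exponent. The best possible exponent of the local decay rate is exactly $1/N$.

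Two questions remain open. The best worst-case exponent with $N$ states is located here only between $N$ and $2N$ for the example. Also, algorithm (12) needs the costs at the design stage and $\ell$ may be large, while no rate is proved for algorithm (8). Whether every polynomial rate can be achieved with locally known costs is left for future work.
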